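\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\par\noindent{\bf #1:}\ }{\ $\Box$\par\medskip}

\newcommand{\pr}[2]{\langle #1,#2\rangle}
\newcommand{\CQ}{\mathrm{CQ}}
\newcommand{\pd}[1]{\mathit{#1}}
\newcommand{\ins}[1]{\mathsf{#1}}

\begin{document}

\title{Conjunctive Queries, Constraints on Terms and Unambiguous Search Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix finitely many first-order definable relations on a Herbrand universe, and
consider the consistency problem for conjunctive queries built from these
relations and arbitrary equations. We prove that every NP search problem with at
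most one solution per instance is polynomial-time Turing equivalent to a problem
of this kind. In particular, one such problem is exactly as hard as factoring
integers. This holds over every finite alphabet with a constant and a function
symbol of arity at least two. The relations can moreover be chosen to express
disequations and to satisfy independence of disequations. Hence, if
$\mathrm P\ne\mathrm{UP}$, there is no P/NP-complete dichotomy even for independent
constraints on terms built from \emph{nil} and \emph{cons}. Over one fixed larger
alphabet we obtain the same equivalences, without independence, for relations
given by finitely many non-ground facts.
\end{abstract}

\section{Introduction}

This paper is about the complexity of conjunctive queries whose atoms have a fixed
meaning in the Herbrand universe. A query, in the sense of Komara \cite{Komara}, is
built from equations and atoms by $\wedge$ and $\exists$. Queries without atoms
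are solved by unification, and up to equivalence they form the lattice of finite
substitutions. Suppose now that each predicate symbol denotes a relation which is
first-order definable from equations. Examples are $x\ne y$ and the relations
given by the facts of a logic program. We ask which complexities the consistency
problem can then have.

Two bodies of work suggest a simple answer. Over a finite universe every such
problem is in P or NP-complete, as conjectured by Feder and Vardi \cite{FV} and
proved by Bulatov \cite{Bulatov} and Zhuk \cite{Zhuk}. The same dichotomy holds
for constraints definable in $(\mathbb Z;<)$ \cite{BMM}, and for definable
constraints added to linear equations over $\mathbb Q$ \cite{BJO} or $\mathbb Z$
\cite{BMMM}. For terms there is also a natural candidate for the dividing line. A
system of equations which implies a disjunction of equations implies one of them.
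This is known as independence of disequations \cite{Colmerauer} or convexity
\cite{NO}, and it is a case of strong compactness \cite{LMM,Komara}. It is the
reason why disequations can be added to unification at polynomial cost. A language
which expresses disequations and lacks this property is NP-hard
(Proposition~\ref{necessary}).

We show that there is no such simple answer. Call an NP search problem
\emph{unambiguous} if each instance has at most one solution. Examples are
factoring and the inversion of any injective length-preserving polynomial-time
function. We prove that \emph{every unambiguous search problem is polynomial-time
Turing equivalent to the consistency problem of a fixed finite set of relations},
in each of two settings:
\begin{itemize}
\item independent first-order definable relations which express $\ne$, over any
finite alphabet with a constant and a symbol of arity at least two
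(Theorem~\ref{main});
\item relations given by finitely many facts, over one fixed alphabet
(Theorem~\ref{facts}).
\end{itemize}
These theorems use no complexity assumption. A classification of the tractable
cases in either setting would therefore have to settle whether integers can be
factored in polynomial time.

Dichotomy is known to fail for other infinite structures \cite{BG}, recently
including stable $\omega$-categorical ones \cite{BBHS}, and for queries mediated
by ontologies \cite{LW}. From \cite{FV,LW} we borrow the idea of a mark which is
propagated through the input and confirms that a complete computation pattern is
present. In those constructions the input cannot refer to the auxiliary data. Here
it can, since equations name every term and take every term apart. A query may fix
any value in a simulated computation, omit the final test, or forge the mark. Our
main tool is a system of certificates which can be forged only by settling the
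very choice that they certify.

Section~\ref{sc:def} fixes the notation. Section~\ref{sc:enc} constructs the
relations of Theorem~\ref{main} and reduces the search problem to their queries.
Section~\ref{sc:solve} gives the converse reduction. Section~\ref{sc:facts} treats
facts, and Section~\ref{sc:cons} draws the consequences.

\section{Notation and definitions}\label{sc:def}

\paragraph{Syntax}
An \emph{alphabet} $L$ is a finite set of function symbols. We always assume that
it contains a constant $a$ and a symbol $f$ of arity at least two. Its Herbrand
universe is $U_L$, and $\equiv$ denotes syntactic identity. We write
\[
\pr st=f(s,a,\dots,a,t),\qquad
[t_1,\dots,t_k]=\pr{t_1}{\pr{t_2}{\dots\pr{t_k}a\dots}}.
\]
The terms $\bar0=a$ and $\bar1=\pr aa$ are called \emph{bits}. Algorithms store
terms as directed acyclic graphs. Then identity, matching and unification take
polynomial time, and unification creates no new nodes \cite{PW}.

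\paragraph{Queries}
A \emph{constraint language} $\Gamma$ assigns to each of finitely many predicate
symbols a relation on $U_L$ which is first-order definable from equations. A
\emph{query} is formed from equations and atoms by $\wedge$ and $\exists$. It is
\emph{consistent} if it has a solution in $U_L$. We denote by $\CQ(\Gamma)$ the
problem of deciding consistency. For this purpose bound variables may be renamed
apart and the quantifiers dropped.

The language is \emph{independent} if every query that implies
$s_1=t_1\vee\dots\vee s_m=t_m$ in $U_L$, where $m\ge1$, implies one of these
equations.

A \emph{fact} is an atom, possibly with variables. A finite set of facts defines
the language whose true ground atoms are the instances of the facts. This is an
atomic representation in the sense of \cite{GP}. A query is then consistent iff it
succeeds as a goal for the logic program consisting of these facts.

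\paragraph{Search problems}
Let $R(u,w)$ be a polynomial-time relation on binary strings such that $R(u,w)$
implies that $|w|$ is a fixed positive polynomial in $|u|$. The \emph{search
problem} $S_R$ asks, given $u$, for some $w$ with $R(u,w)$, or for the answer that
there is none. We call $R$ \emph{unambiguous} if there is at most one such $w$ for
each $u$. The domains of unambiguous relations form the class UP \cite{Valiant}.
Two problems are \emph{equivalent} if each is polynomial-time Turing reducible to
the other.

Take a circuit for $R(u,\cdot)$ and introduce one variable for each input and each
gate. This yields, in polynomial time, a formula $\varphi_u$ in conjunctive normal
form, without tautological clauses, in $n=n(u)$ variables. Its satisfying
assignments are the solutions $w$ followed by the corresponding gate values. So
$S_R$ is equivalent to finding a satisfying assignment of $\varphi_u$. If $R$ is
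unambiguous, there is at most one.

\paragraph{Rule systems}
Let $I$ be a finite set of \emph{instructions}, one of which is $\ins{skip}$. A
\emph{rule} is a triple $(l,\iota,l')$, where $\iota\in I$ and $l,l'$ are terms
such that
\begin{itemize}
\item $l$ is not a variable, no variable is repeated in $l$, and every variable of
$l'$ occurs in $l$;
\item in every non-variable subterm of $l$, the leftmost or the rightmost leaf is
$a$.
\end{itemize}
A \emph{rule system} is a finite set of rules together with a ground term $c_0$. A
\emph{run} is a sequence of rules $(l_i,\iota_i,l'_i)$, $1\le i\le m$, for which
there are terms $c_1,\dots,c_m$ such that each $(c_{i-1},c_i)$ is an instance of
$(l_i,l'_i)$. These terms are ground and unique. The run is \emph{complete} if
$c_m$ is a bit, which is called its \emph{result}. Its \emph{program} is
$\iota_1\dots\iota_m$ with all occurrences of $\ins{skip}$ deleted.

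\begin{lemma}\label{rules}
Let $X\in\mathrm P$ be a set of parameters. For $p\in X$ let a word $\pi_p$ over
$I\setminus\{\ins{skip}\}$ and a bit $b_p$ be computable in polynomial time. There
is a rule system with the following properties.
\begin{enumerate}
\item From each complete run one can read off in polynomial time a parameter
$p\in X$, and the run has program $\pi_p$ and result $b_p$.
\item From $p\in X$ one can compute in polynomial time a complete run with
parameter $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a machine with two stacks which guesses a string $p$, checks that $p\in X$,
emits $\pi_p$ and halts in a state that records $b_p$. Code states and stack
symbols by ground terms over $a$ and $f$, stacks by lists, and configurations by
$[q,s_1,s_2]$. A transition becomes a rule whose left side has this form, with
each $s_i$ a variable, or $a$, or $\pr tx$ for a ground $t$. Its instruction is the
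emitted one, or $\ins{skip}$ if there is none. For each halting state $q$ add a
$\ins{skip}$ rule from $[q,x,y]$ to the recorded bit.
\end{proof}

\section{Encoding a search problem}\label{sc:enc}

\begin{theorem}\label{main}
Let $L$ be a finite alphabet with a constant and a symbol of arity at least two,
and let $R$ be unambiguous. There is an independent constraint language $\Gamma_R$
over $L$, in which $x\ne y$ is expressed by a query, such that $\CQ(\Gamma_R)$
belongs to {\rm UP} and is equivalent to $S_R$.
\end{theorem}

The proof occupies this section and the next. The present section does not use the
unambiguity of $R$.

We must force $n$ binary choices, although no query may force a choice and leave
both outcomes possible. Each choice is represented by two terms, of which one is to
become $a$. It is forced only when both terms carry a certificate. A certificate
guarantees that, if its term is the chosen one, then all later choices will be
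made and $\varphi_u$ will be checked. An equation can write a false certificate
into a term. But that term is then different from $a$, so only one outcome is left.

\paragraph{Records}
A \emph{record} is a term $y=\pr m{\pr c{\pr dr}}$. Its \emph{fields} are the mode
$y.m$, the control $y.c$, the data $y.d$ and the register $y.r$. A record is
\emph{live} if its mode is $a$. The term $a$ itself is called \emph{void}. A term
is \emph{$b$-certified} if it is void or is a record with control $\bar b$.

In the predicates below, the arguments named by the letters $y$ and $z$ are called
\emph{slots}. Every predicate requires each of its slots to be void or a record.
The four \emph{basic} predicates require in addition:
\begin{description}
\item[$\pd{imp}(x_1,x_2,x_3,x_4)$:] if $x_1=x_2$ then $x_3=x_4$.
\item[$\pd{nil}(y)$:] $y$ is void or $y.d=a$.
\item[$\pd{push}(x,y,y')$:] $y,y'$ are both void, or both are records and
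$y.d=\pr e{y'.d}$ for some $e$, where $e=x$ if $x$ is a bit.
\item[$\pd{choose}(y_0,y_1)$:] one of $y_0,y_1$ is void and the other is live, or
both are non-live records and the following is \emph{false}:
\begin{equation}\label{trigger}
y_0.c=\bar0\ \wedge\ y_1.c=\bar1\ \wedge\ y_0.d=y_1.d .
\end{equation}
\end{description}
We write $s\ne t$ for $\pd{imp}(s,t,\bar0,\bar1)$. We write
$\pd{load}(y;x_1,\dots,x_k)$ for
\[
(\exists y_1)\dots(\exists y_k)\,
(\pd{push}(x_1,y,y_1)\wedge\dots\wedge\pd{push}(x_k,y_{k-1},y_k)\wedge\pd{nil}(y_k)).
\]
When the $x_i$ are bits, this says that $y$ is void or is a record with data
$[x_1,\dots,x_k]$.

For $u=u_1\dots u_m$ let $\hat u$ be the sequence
$\bar1,\bar u_1,\dots,\bar1,\bar u_m,\bar0$. No such sequence is a proper prefix of
another. For $0\le k\le n$ let $G_{u,k}$ be the conjunction of the following
formulas in the variables $e_1,\dots,e_n$ and $z_{j,0},z_{j,1}$ $(k<j\le n)$.
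\begin{itemize}
\item For each $j$ with $k<j\le n$:
\begin{gather*}
\pd{load}(z_{j,0};\hat u,e_1,\dots,e_{j-1}),\qquad
\pd{load}(z_{j,1};\hat u,e_1,\dots,e_{j-1}),\\
\pd{choose}(z_{j,0},z_{j,1}),\qquad
\pd{imp}(z_{j,1},a,e_j,\bar0),\qquad \pd{imp}(z_{j,0},a,e_j,\bar1).
\end{gather*}
\item For each clause of $\varphi_u$: the disequation
$[e_{i_1},\dots,e_{i_q}]\ne[\bar b_1,\dots,\bar b_q]$, where $i_1,\dots,i_q$ are
the variables of the clause and $b_1,\dots,b_q$ are the values that falsify it.
\end{itemize}

\begin{lemma}\label{force}
Consider a solution of $G_{u,k}$ in which $e_1,\dots,e_k$ are bits and each
$z_{j,i}$ is $i$-certified. Then $e_1,\dots,e_n$ are bits and form a satisfying
assignment of $\varphi_u$.
\end{lemma}

\begin{proof}
Let $j>k$ and let $e_1,\dots,e_{j-1}$ be bits. If $z_{j,0}$ and $z_{j,1}$ were both
records, they would satisfy (\ref{trigger}), contrary to $\pd{choose}$. So one of
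them is void, and $e_j$ is a bit. By induction all $e_j$ are bits. The disequations
say that no clause is falsified.
\end{proof}

For $1\le k\le n$ and $b\in\{0,1\}$ put
\[
H_{u,k,b}\equiv(\exists e_1)\dots(\exists e_n)\,
(d=[\hat u,e_1,\dots,e_{k-1}]\wedge e_k=\bar b\wedge G_{u,k}).
\]
Its free variables are $d$ and the $z_{j,i}$ with $j>k$. A genuine certificate will
guarantee that a live record satisfies such a query. To achieve this we evaluate
the query inside the register.

\paragraph{Programs}
A \emph{primitive formula} is $x_1=x_2$, $x_1=a$, $x_1=\pr{x_2}{x_3}$, or a basic
predicate applied to $x_1,\dots,x_q$. An instruction relates an old and a new
register, given two further terms $d$ and $z$. The two registers must have the
forms shown below, and the condition must hold. Here $A$ ranges over the primitive
formulas and $i$ over $\{0,1\}$.
\[
\begin{array}{llll}
&\text{old}&\text{new}&\text{condition}\\ \hline
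\ins{skip}&r&r\\
\ins{copy}&\pr vs&\pr v{\pr vs}\\
\ins{left}&\pr v{\pr{\pr{x_1}{x_2}}s}&\pr v{\pr{x_1}s}\\
\ins{right}&\pr v{\pr{\pr{x_1}{x_2}}s}&\pr v{\pr{x_2}s}\\
\ins{assert}_A&\pr v{\pr{x_1}{\dots\pr{x_q}s\dots}}&\pr vs&A(x_1,\dots,x_q)\\
\ins{data}&\pr v{\pr xs}&\pr vs&x=d\\
\ins{import}_i&\pr v{\pr xs}&\pr vs&x=z
\end{array}
\]

By naming subterms, write $H_{u,k,b}$ as an existentially quantified conjunction of
primitive formulas applied to variables $v_1,\dots,v_N$. These variables include
the free ones. To \emph{fetch} $v_t$ is to execute
$\ins{copy}\;\ins{right}^{t-1}\,\ins{left}$. The program $\pi_{u,k,b}$ first
fetches $d$ and executes $\ins{data}$. For each $z_{j,i}$ it fetches this variable
and executes $\ins{import}_i$. For each conjunct it fetches the arguments in
reverse order and executes the corresponding $\ins{assert}$.

Fix a value of $d$, and supply a value of $z_{j,i}$ to its import instruction. Then
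\begin{equation}\label{exec}
\text{some sequence of registers follows }\pi_{u,k,b}
\quad\text{iff}\quad H_{u,k,b}\text{ holds.}
\end{equation}
Indeed, the component $v$ never changes, so all fetches of $v_t$ give the same
term, and these terms satisfy every conjunct. Conversely, given a solution, start
with the register $\pr{[v_1,\dots,v_N]}a$.

\paragraph{Chains}
Apply Lemma~\ref{rules} to the parameters $(u,k,b)$, with program $\pi_{u,k,b}$ and
result $\bar b$. The language $\Gamma_R$ consists of the basic predicates, the
predicate $\pd{start}$, and a predicate $\pd{step}_\rho$ for each rule
$\rho=(l,\iota,l')$.
\begin{description}
\item[$\pd{start}(y)$:] $y$ is void or $y.c=c_0$.
\item[$\pd{step}_\rho(y,y',z)$:] $y,y'$ are both void, or both are records and
\begin{enumerate}
\item[(a)] $y'.m=y.m$ and $y'.d=y.d$;
\item[(b)] if $y.c=l\sigma$ for a substitution $\sigma$, then $y'.c=l'\sigma$; for
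$\iota=\ins{import}_i$ this is required only when $z$ is $i$-certified;
\item[(c)] if $y$ is live, then $\iota$ relates $y.r$ to $y'.r$, given $y.d$ and
$z$.
\end{enumerate}
\end{description}
All these relations are first-order definable from equations. A \emph{chain} for
$(u,k,b)$ is a conjunction
\[
\pd{start}(y_0)\wedge\pd{step}_{\rho_1}(y_0,y_1,z_1)\wedge\dots\wedge
\pd{step}_{\rho_m}(y_{m-1},y_m,z_m),
\]
where $\rho_1,\dots,\rho_m$ is a complete run with parameter $(u,k,b)$. Its
\emph{end} is $y_m$. Its \emph{imports} are the third arguments of the import
steps. We name them $z_{j,i}$, as in the program.

\begin{lemma}\label{chain}
Consider a chain for $(u,k,b)$ and values of its imports such that each $z_{j,i}$
is $i$-certified.
\begin{enumerate}
\item In every solution the end is $b$-certified.
\item In every solution with a live end $y$, the query $H_{u,k,b}$ holds for
$d=y.d$.
\item Let $y_0,\dots,y_m$ be distinct variables, and let the third arguments other
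than the imports be $a$. There is a solution with a void end. If $H_{u,k,b}$ holds
for $d$, there is also a solution whose end is live and has data $d$.
\end{enumerate}
\end{lemma}

\begin{proof}
In a solution the $y_t$ are all void or all records. In the second case their
controls are the terms $c_t$ of the run, by (b). This gives 1. If the end is live,
then by (a) all $y_t$ are live and have the same data. So 2 follows from (c) and
(\ref{exec}). For 3, make all $y_t$ void, or give $y_t$ the mode $a$, the control
$c_t$, the data $d$ and the register provided by (\ref{exec}).
\end{proof}

Let $Q_u$ be the conjunction of $G_{u,0}$ and of one chain for each $(u,k,b)$, where
$1\le k\le n$ and $b\in\{0,1\}$. This chain has the end $z_{k,b}$ and the imports
$z_{j,i}$ $(j>k)$. Its other variables are new, and its other third arguments are
$a$. The query $Q_u$ is computable in polynomial time.

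\begin{proposition}\label{lower}
The values of $(e_1,\dots,e_n)$ in the solutions of $Q_u$ are exactly the
satisfying assignments of $\varphi_u$.
\end{proposition}

\begin{proof}
In a solution every $z_{k,b}$ is $b$-certified, by Lemma~\ref{chain}(1) and
downward induction on $k$. So Lemma~\ref{force} applies.

Conversely, let $w$ satisfy $\varphi_u$ and put $e_j=\bar w_j$. For $k=n,\dots,1$ we
make $z_{k,1-w_k}$ void, and we make $z_{k,w_k}$ a live record with control
$\bar w_k$ and data $d=[\hat u,e_1,\dots,e_{k-1}]$. Once this has been done for all
$j>k$, the query $G_{u,k}$ holds, and hence $H_{u,k,w_k}$ holds for $d$. So
Lemma~\ref{chain} provides such values for $k$, together with solutions of both
chains. At the end $G_{u,0}$ holds.
\end{proof}

\section{Solving queries}\label{sc:solve}

Let $R$ be unambiguous. We give an algorithm which decides an arbitrary query over
$\Gamma_R$ with an oracle for $S_R$.

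The algorithm maintains a conjunction $Q$ of atoms. To \emph{impose} an equation is
to apply its most general unifier to $Q$, or to reject if there is none. We begin
by imposing the equations of the input.

A term in a slot of $Q$ is \emph{void} if it is $a$, \emph{open} if it has the form
of a record, and \emph{closed} if it is a variable. The slots $y,y'$ of a
$\pd{push}$ or $\pd{step}$ atom are \emph{tied}. Ties divide the closed variables
into connected components, which we call \emph{strands}. In a solution, the
variables of a strand are all void or all records.

Each closed variable $y$ gets \emph{private} variables $m_y,c_y,d_y,r_y$, which do
not occur in $Q$. The algorithm keeps a solvable set $\Omega$ of equations, each in
the private variables of one strand. It records what must hold if that strand is
not void. \emph{Whenever $Q$ changes, $\Omega$ is emptied.} Let $\omega$ be an
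idempotent most general unifier of $\Omega$, computed separately for each strand.
The \emph{symbolic fields} of an open slot are its four components. Those of a
closed slot $y$ are $m_y\omega$, $c_y\omega$, $d_y\omega$ and $r_y$. All tests
below are syntactic and refer to symbolic fields.

\paragraph{Consistency Algorithm}
Repeatedly perform the first applicable step. Accept when no step applies.
\begin{enumerate}
\item[(1)] If a slot is neither void, open nor closed, impose its equality with a
record of new variables.
\item[(2)] If exactly one of two tied slots is void, impose that the other equals
$a$. If one is open and the other is closed, impose that the latter equals a record
of new variables.
\item[(3)] Consider a $\pd{choose}$ atom. If one slot is void and the other is not
open with mode $a$, impose that the latter equals a record with mode $a$ and new
variables as its other fields. If one slot is open with mode $a$ and the other is
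not void, impose that the latter equals $a$.
\item[(4)] For an atom $\pd{imp}(s,s,t,t')$ with $t\not\equiv t'$, impose $t=t'$.
\item[(5)] An atom whose slot $y$ is not void has the following \emph{field
equations}.
\begin{itemize}
\item $\pd{nil}(y)$ has $y.d=a$, and $\pd{start}(y)$ has $y.c=c_0$.
\item $\pd{push}(x,y,y')$ has $y.d=\pr e{y'.d}$ with a new variable $e$. If $x$ is
a bit, it also has $y.d=\pr x{y'.d}$.
\item $\pd{step}_\rho(y,y',z)$ has $y'.m=y.m$ and $y'.d=y.d$. It also has
$y'.c=l'\sigma$ if $y.c\equiv l\sigma$ and, when $\iota=\ins{import}_i$, the slot
$z$ is void or $z.c\equiv\bar\imath$.
\end{itemize}
If $y$ is open, impose a field equation that has not yet been imposed. If $y$ is
closed, add to $\Omega$ a field equation that is not yet in it. In that case the
fields are written as private variables, and $e$ is private to the strand. Should
this make $\Omega$ unsolvable, impose $y=a$ instead.
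\item[(6)] Take an atom $\pd{step}_\rho(y,y',z)$, not yet treated by this step, in
which $y$ is open with mode $a$. With new variables, condition (c) is a conjunction
of equations and at most one basic atom. Add that atom to $Q$ and impose the
equations.
\item[(7)] Take an atom $\pd{choose}(y_0,y_1)$ with no void slot, for which
(\ref{trigger}) holds syntactically.
\begin{itemize}
\item If both slots are open, or both lie in one strand, reject.
\item If exactly one slot is closed, impose that it equals $a$.
\item Otherwise write the common data field as
$[\hat u,\bar v_1,\dots,\bar v_{k-1}]$ with $1\le k\le n(u)$, and obtain the
satisfying assignment $w$ of $\varphi_u$ from the oracle. Reject if the field has
no such form or if there is no $w$. Else impose $y_{1-w_k}=a$.
\end{itemize}
\end{enumerate}

We first describe what $\Omega$ can contain.

\begin{lemma}\label{sorts}
Let $y$ be closed.
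\begin{enumerate}
\item $m_y\omega$ is a private variable, and $r_y$ does not occur in $\Omega$.
\item If $d_y\omega$ is ground, it is a list of bits.
\item $c_y\omega$ is a variable or is ground. If it is $\bar b$, then $Q$ contains
a chain for some $(u,k,b)$ with end $y$, all of whose imports have passed the test
in step~(5).
\end{enumerate}
\end{lemma}

\begin{proof}
Modes are equated only with modes, and registers with nothing. This gives 1.

Call a term a list term if it is a data variable, or $a$, or $\pr st$, where $s$ is
a bit or one of the variables $e$ and $t$ is a list term. The data equations are
between list terms. Unification binds data variables to list terms, and the
variables $e$ to bits or to each other. This gives 2.

By induction, every control equation in $\Omega$ assigns a ground term to a control
variable. It comes from a $\pd{start}$ atom, or from a $\pd{step}$ atom whose first
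slot has received such an equation earlier. Tracing these equations back from $y$
gives the chain.
\end{proof}

\begin{lemma}\label{sound}
Each step preserves the set of solutions, with imposed equations taken into account
and new variables quantified existentially. The algorithm rejects only inconsistent
queries.
\end{lemma}

\begin{proof}
We prove at the same time the following invariant. \emph{If a strand is not void in
a solution of $Q$, then the fields of its values, with suitable values of the
variables $e$, satisfy its equations in $\Omega$.} It follows that a syntactic
identity between symbolic fields, or between a symbolic field and a ground term,
holds in every solution in which the slots concerned are not void. In particular,
an import which passes the test in (5) is $i$-certified in every solution, whether
it is void there or not.

Steps (1)--(4) and (6) add consequences of the definitions. A field equation in (5)
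holds in every solution in which $y$ is not void. For open $y$ it may therefore be
imposed, and for closed $y$ the invariant is preserved. If the equations of the
strand become unsolvable, then $y$ is void in every solution.

Consider (7). No solution makes both slots records, since they would satisfy
(\ref{trigger}). So in every solution one slot is void and the other is live. This
justifies the first two cases.

In the third case the slots lie in different strands, which have disjoint private
variables. So their common data field $d$ is ground, and by Lemma~\ref{sorts} it is
a list of bits. Take any solution, and let $y_b$ be the live slot. By
Lemma~\ref{sorts}, $y_b$ is the end of a chain for some $(u',k',b)$ whose imports
are certified in this solution. By Lemma~\ref{chain}(2), $H_{u',k',b}$ holds for
$d$. Its first equation shows that $d$ has the required form, that $(u',k')=(u,k)$,
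and that $e_1,\dots,e_{k-1}$ are bits. By Lemma~\ref{force}, $\varphi_u$ has a
satisfying assignment whose $k$-th bit is $b$. Since $R$ is unambiguous, $b=w_k$.
Thus $y_{1-w_k}$ is void in every solution.
\end{proof}

\begin{lemma}\label{complete}
Suppose that no step applies to $Q$. Let $T$ be a finite set of terms without
private variables. Then $Q$ has a solution which gives distinct values to distinct
terms of $T$.
\end{lemma}

\begin{proof}
Call a term \emph{ordinary} if it has no private variable. Let $\tau$ replace each
closed variable by the record of its symbolic fields. We need three properties of
$\tau$.

(i) \emph{$\tau$ is injective on ordinary terms.} Otherwise $x\tau\equiv t\tau$ for
a variable $x$ and an ordinary term $t\not\equiv x$. Then $x$ must be closed. The
term $t$ is not a variable, because $r_x$ occurs in the image of no other variable.
So the image of the first argument of $t$ is the private variable $m_x\omega$. This
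is impossible for an ordinary term.

(ii) \emph{If $t$ is ordinary and $t\tau$ is an instance of the left side $l$ of a
rule, then so is $t$.} Otherwise, as $l$ has no repeated variables, $x\tau$ is an
instance of a non-variable subterm of $l$ for some variable $x$. But the leftmost
and the rightmost leaf of $x\tau$ are both variables.

(iii) \emph{If $t$ is ordinary and $t\tau\equiv d_y\omega$, then
$t\equiv d_y\omega$.} Indeed, if $t$ is not ground, then $t\tau$ contains an
ordinary variable or some $r_x$. Neither occurs in $d_y\omega$.

Now consider the bits, the images under $\tau$ of the terms in $Q$ and $T$, and all
their subterms. Let $N$ exceed the heights of these terms and of the left sides of
rules. Let $\kappa$ replace the variables in them by full $f$-trees with leaves $a$
and with distinct heights $N,2N,3N,\dots$. A non-variable term under consideration
gets a value whose height is not a positive multiple of $N$. Hence $\kappa$ is
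injective on these terms. The value of a variable has no leaf at depth less than
$N$, so it is not an instance of a non-variable subterm of a left side. Hence
$\kappa$ creates no new match with a left side.

Under the valuation $\tau\kappa$ every slot is void or a record, and the fields of
the records are the values of the symbolic fields. By the above, each of the
following holds under $\tau\kappa$ only if it holds syntactically: the premise of
$\pd{imp}$, being a bit, being void, being live, being certified, matching a left
side, and (\ref{trigger}). As no step applies, everything that the definitions
require in these cases has been put into $Q$ or $\Omega$, and (\ref{trigger}) fails
in every $\pd{choose}$ atom without a void slot. So the basic atoms of $Q$ are
true, including those added by (6). Therefore the $\pd{start}$ and $\pd{step}$
atoms are true as well. Finally, $\tau\kappa$ is injective on $T$.
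\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Proposition~\ref{lower}, the queries $Q_u$ and $Q_u\wedge e_j=\bar1$ reveal
whether $\varphi_u$ is satisfiable and what its satisfying assignment is. So $S_R$
reduces to $\CQ(\Gamma_R)$.

The Consistency Algorithm is correct by Lemmas~\ref{sound} and~\ref{complete}. New
atoms arise only in (6). They are basic, and there is at most one for each
$\pd{step}$ atom of the input. Each atom causes a bounded number of changes of $Q$,
since an imposed equation remains a syntactic identity. Each change adds a bounded
number of nodes. Between two changes, each atom adds at most three equations to
$\Omega$. So the algorithm takes polynomial time.

The algorithm rejects whenever the oracle reports that there is no solution. We may
therefore replace each oracle call by guessing an assignment and checking it. The
resulting machine has at most one accepting computation, so
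$\CQ(\Gamma_R)\in\mathrm{UP}$.

It remains to prove independence. Let a consistent query imply
$s_1=t_1\vee\dots\vee s_m=t_m$. Run the algorithm on it, and let $\theta$ be the
composition of the imposed unifiers. Apply Lemma~\ref{complete} to the terms
$s_i\theta$ and $t_i\theta$. It shows that $s_i\theta\equiv t_i\theta$ for some
$i$. By Lemma~\ref{sound} every solution of the query is an instance of $\theta$.
So the query implies $s_i=t_i$.
\end{proof}

\section{Finite sets of facts}\label{sc:facts}

The relations of $\Gamma_R$ use negation. We now dispense with it, at the price of
more function symbols.

\begin{theorem}\label{facts}
There is a finite alphabet $L_0$ such that for every unambiguous $R$ there is a
finite set $P_R$ of facts over $L_0$ for which $\CQ(P_R)$ belongs to {\rm UP} and
is equivalent to $S_R$.
\end{theorem}

Let $D=\{\circ,\bullet,0,1\}$, partially ordered by $\circ<\bullet$, $\bullet<0$ and
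$\bullet<1$. The symbol $\circ$ stands for a choice that has not been made. The
symbol $\bullet$ stands for a promise to make it once all earlier choices are made.
The alphabet $L_0$ consists of $a$, a binary $f$, the elements of $D$ as unary
symbols, and unary symbols $g_{\xi\eta\alpha\beta\gamma}$ for $\xi,\eta\in D$ and
truth values $\alpha,\beta,\gamma$.

A \emph{cell} is a term whose principal symbol lies in $D$. A \emph{state} is a
term
\[
s=g_{\xi\eta\alpha\beta\gamma}([x,y,W,z,c]),
\]
where $x$ and $y$ are cells with principal symbols $\xi$ and $\eta$. We call
$\alpha,\beta,\gamma$ its \emph{flags}. Thus an equation can fix a flag only by
fixing the principal symbols of $x$ and $y$ as well.

The instructions now relate two states $s,s'$. Primed letters refer to $s'$, the
symbol $\zeta$ ranges over $D$, and $S$ is $\{0\}$, $\{1\}$ or $D$. Every
instruction requires $x'=x$ and $W'=W$. Every instruction except $\ins{open}$
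requires $y'=y$. Every instruction except $\ins{need}$ requires
$\alpha\to\alpha'$. The further requirements are these:
\[
\begin{array}{lll}
\ins{skip}&z'=z&\beta\to\beta',\quad\gamma\to\gamma'\\
\ins{top}&z'=W&\gamma'\\
\ins{here}&z'=z=x\\
\ins{need}&z=\zeta(z')&\alpha\wedge\zeta\ne\circ\to\alpha'\\
\ins{open}&z=\zeta(z'),\ y'=z\quad&\zeta=\bullet\to\beta'\\
\ins{scan}&z=\zeta(z')&\beta\wedge\zeta\in\{0,1\}\to\beta'\\
\ins{close}&z'=z=a&\neg\beta\\
\ins{test}_S&z=\zeta(z')&\gamma\wedge\zeta\in S\to\gamma'\\
\ins{check}&z'=z&\neg\gamma
\end{array}
\]
For $1\le j\le n$ the program $\pi_{u,j}$ is the concatenation of the following
blocks:
\[
\begin{array}{ll}
\ins{top}\;\ins{need}^{n-j}\,\ins{here},\\
\ins{top}\;\ins{test}_D^{\,n-k}\,\ins{open}\;\ins{scan}^{k-1}\,\ins{close}
\quad&\text{for }k=j,\dots,n,\\
\ins{top}\;\ins{test}_{S_n}\dots\ins{test}_{S_1}\,\ins{check}
&\text{for each clause of }\varphi_u.
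\end{array}
\]
If variable $i$ occurs in the clause, then $S_i$ consists of the value that
falsifies its literal. Otherwise $S_i=D$.

Apply Lemma~\ref{rules} to these programs, all with result $\bar0$. We use the
following predicates, in which $s$ and $s'$ must be states.
\begin{description}
\item[$\pd{begin}(s,x,W)$:] $s$ has the components $x$ and $W$, $c=c_0$, and
$\xi=\circ\to\alpha$.
\item[$\pd{move}_\rho(s,s')$:] for the rule $\rho=(l,\iota,l')$, the pair $(c,c')$
is an instance of $(l,l')$, and $\iota$ relates $s$ to $s'$.
\item[$\pd{end}(s)$:] $c=\bar0$ and $\neg\alpha$.
\end{description}
There are finitely many choices for the principal symbols mentioned in one of these
definitions. For each choice, what remains is an existentially quantified system of
equations. Its solutions, if any, are the instances of one tuple of terms
\cite{Komara}. So the predicates are given by a finite set $P_R$ of facts.

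In this section a \emph{chain} for $(u,j)$ is a conjunction
\[
\pd{begin}(s_0,x,W)\wedge\pd{move}_{\rho_1}(s_0,s_1)\wedge\dots\wedge
\pd{move}_{\rho_m}(s_{m-1},s_m)\wedge\pd{end}(s_m)
\]
along a complete run with parameter $(u,j)$.

\begin{lemma}\label{factchain}
In a solution of a chain for $(u,j)$ we have $W=\xi_n(\dots\xi_1(a)\dots)$ and
$x=\xi_j(\dots\xi_1(a)\dots)$ for some $\xi_1,\dots,\xi_n\in D$. Moreover:
\begin{enumerate}
\item If $\xi_k\ne\circ$ for all $k>j$, then $\xi_j\ne\circ$.
\item If $\xi_k\ne\circ$ for all $k\ge j$ and $\xi_k\in\{0,1\}$ for all $k<j$, then
$\xi_1,\dots,\xi_n$ is a satisfying assignment of $\varphi_u$.
\end{enumerate}
Conversely, if $\xi_1,\dots,\xi_n$ is a satisfying assignment, then the chain holds
for these $W,x$ and suitable states.
\end{lemma}

\begin{proof}
The block for $k=n$ gives the form of $W$, and the first block gives that of $x$.
If 1 failed, $\alpha$ would be true from $\pd{begin}$ to $\pd{end}$. For 2, suppose
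that $k\ge j$ and $\xi_1,\dots,\xi_{k-1}\in\{0,1\}$. If $\xi_k=\bullet$, then
$\beta$ would be true from $\ins{open}$ to $\ins{close}$ in block $k$. So
$\xi_k\in\{0,1\}$, and by induction this holds for all $k$. A falsified clause
would make $\gamma$ true from $\ins{top}$ to $\ins{check}$.

For the converse start with $y=z=x$. Make $\alpha$ and $\beta$ false everywhere,
and make $\gamma$ true only where it is forced.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{facts}]
Given $u$, take a chain for each $(u,j)$, with a variable $x_j$ for $x$, a common
variable $W$, and new variables for the states. By Lemma~\ref{factchain}(1) and
downward induction, no $\xi_j$ is $\circ$ in a solution. By part 2 for $j=1$ and
the converse, the possible values of $W$ are exactly the satisfying assignments.
Adding $(\exists v)\,x_j=1(v)$ tests the $j$-th bit. So $S_R$ reduces to
$\CQ(P_R)$.

For the other direction take any query. We first remove its term structure and then
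solve the remaining finite problem.

\emph{Normalization.} Replace each atom by its definition, with new variables. This
gives equations, conditions on principal symbols, and \emph{assertions} of two
kinds: ``$t$ is a cell with argument $t'$'' and ``$t$ is a state with argument
$[x,y,W,z,c]$''. We call $t$ the \emph{subject}. Each state assertion comes with
cell assertions for its $x$ and $y$. Impose the equations, and apply the following
rules until nothing changes.
\begin{itemize}
\item If two assertions have the same subject, reject if their kinds differ, and
otherwise impose the equality of their arguments.
\item If a subject is not a variable, reject if its principal symbol is of the
wrong kind, and otherwise equate its actual argument with the asserted one. If the
symbol is $g_{\xi\eta\alpha\beta\gamma}$, impose also $x=\xi(x_0)$ and
$y=\eta(y_0)$, where $x_0,y_0$ are the asserted arguments of $x,y$.
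\end{itemize}
Each assertion and each pair of assertions is treated at most once. Call the
subjects that are still variables \emph{switches}. Each switch has a unique
argument. Reject if the relation ``occurs in the argument of'' has a cycle on the
switches.

Otherwise, every choice of symbols for the cell switches and of flags for the state
switches extends to a valuation satisfying all assertions. To see this, give the
other variables the value $a$ and build the switches in order of dependency. We
also have:
\begin{equation}\label{guard}
\text{if the component $x$ or $y$ of a state subject is a switch, so is the state.}
\end{equation}

\emph{Conflicts.} Let $\lambda$ assign a symbol of $D$ to each cell subject, in
agreement with the principal symbols of those which are not variables. Given
$\lambda$, the remaining conditions force some flags to be true, force some to be
false, and are otherwise implications between two flags of the same name. Here the
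flags of a non-variable state count as forced. So the flags can be chosen iff there
is no \emph{conflict}, that is, no path of implications from a flag forced to be
true to a flag forced to be false.

A conflict depends on certain conditions on $\lambda$. All of them are upward closed
in $D$, with two exceptions, which can occur only at its beginning. These are
$\xi=\circ$ in $\pd{begin}$ and $\zeta=\bullet$ in $\ins{open}$. In these two cases
we call the cell concerned the \emph{source} of the conflict.

\emph{Propagation.} Start with $\lambda=\circ$ on all cell switches. We maintain
the invariant that, in every solution, each cell subject $t$ has a principal symbol
$\ge\lambda(t)$. If there is no conflict, accept. If some conflict has no source,
or has a source which is not a switch, then it is present in every solution, and we
reject.

Otherwise take a conflict whose source $t$ is a switch. In every solution the
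symbol of $t$ is strictly above $\lambda(t)$. All states on the path have $t$ as
their component $x$ (for the flag $\alpha$) or $y$ (for the flag $\beta$). By
(\ref{guard}) they are all switches. Hence the last flag is forced to be false by
$\pd{end}$ or by $\ins{close}$, respectively.

If $\lambda(t)=\circ$, the path leads from $\pd{begin}$ to $\pd{end}$. Its rules
form a complete run, so it is a chain for some $(u,j)$ with $x\equiv t$. Store
$(u,j)$ with $t$, and put $\lambda(t)=\bullet$. The conditions of its $\ins{need}$
steps hold for $\lambda$. Thus in every solution this chain has $\xi_k\ne\circ$ for
all $k\ge j$.

If $\lambda(t)=\bullet$, then a pair $(u,j)$ has been stored with $t$ earlier. The
present path consists of $\ins{open}$, of $\ins{scan}$ and $\ins{skip}$ steps, and
of $\ins{close}$. It shows that, in every solution, all unary symbols below the
principal symbol of $t$ lie in $\{0,1\}$. So Lemma~\ref{factchain}(2) applies to the
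stored chain in every solution. Ask the oracle for the satisfying assignment $w$ of
$\varphi_u$. Reject if there is none, and otherwise put $\lambda(t)=w_j$. Since $w$
is unique, the invariant is preserved.

Each switch is raised at most twice, and conflicts are found by graph search. So
the reduction takes polynomial time. Membership in UP follows as in
Theorem~\ref{main}.
\end{proof}

\section{Independence and complexity}\label{sc:cons}

Throughout this section $L$ is any finite alphabet with a constant and a symbol of
arity at least two. It may consist of \emph{nil} and \emph{cons} alone.

\begin{corollary}
There are an independent constraint language over $L$ and a finite set of facts
over $L_0$ whose consistency problems are equivalent to factoring integers.
\end{corollary}

\begin{proof}
The sorted list of prime factors is unique, and it can be verified in polynomial
time \cite{AKS}. Pad it to a fixed length and apply Theorems~\ref{main}
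and~\ref{facts}.
\end{proof}

In the presence of disequations, independence is necessary for tractability unless
$\mathrm P=\mathrm{NP}$. The argument is the usual one for non-convex constraints;
compare \cite{BJO}.

\begin{proposition}\label{necessary}
If $x\ne y$ is expressed by a query over $\Gamma$ and $\Gamma$ is not independent,
then $\CQ(\Gamma)$ is {\rm NP}-hard.
\end{proposition}

\begin{proof}
Take a query $Q$ which implies $s_1=t_1\vee\dots\vee s_m=t_m$, where $m\ge2$, but
no proper subdisjunction. Add $s_i\ne t_i$ to it for all $i\ge3$. The result $Q'$
is consistent with $s_1\ne t_1$ and with $s_2\ne t_2$, but not with both.

Given a formula in conjunctive normal form, take a disjoint copy of $Q'$ for each
variable. Represent its two literals by these two disequations. A disjunction of
disequations is expressed by the single disequation between the list of their left
sides and the list of their right sides. Add this disequation for each clause. The
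resulting query is consistent iff the formula is satisfiable.
\end{proof}

Independence is not sufficient unless $\mathrm P=\mathrm{UP}$.

\begin{corollary}\label{nodich}
If $\mathrm P\ne\mathrm{UP}$, there is an independent constraint language over $L$,
expressing $\ne$, whose consistency problem is in {\rm NP} but is neither in {\rm P}
nor {\rm NP}-hard under polynomial-time Turing reductions.
\end{corollary}

\begin{proof}
Ladner's construction \cite{Ladner} gives, for each decidable $A\notin\mathrm P$, a
set $B\in\mathrm P$ such that $A\cap B\notin\mathrm P$ and $A$ is not
polynomial-time Turing reducible to $A\cap B$. Membership in $B$ depends only on
length.

Take an unambiguous $R$ whose domain is not in P. Let $A$ consist of the triples
$(u,i,b)$ such that $u$ has a solution with $i$-th bit $b$. Code them by strings of
length $q(|u|)$, for a strictly increasing polynomial $q$. Then
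$A\in\mathrm{NP}\setminus\mathrm P$. Let $R'$ be the restriction of $R$ to those $u$
for which the strings of length $q(|u|)$ lie in $B$. Then $R'$ is unambiguous and
$S_{R'}$ is equivalent to $A\cap B$. Take $\Gamma_{R'}$.
\end{proof}

\begin{corollary}
Given the formulas defining a constraint language $\Gamma$ over $L$, it is
undecidable whether $\Gamma$ is independent. If $\mathrm P\ne\mathrm{NP}$, it is
also undecidable whether $\CQ(\Gamma)\in\mathrm P$.
\end{corollary}

\begin{proof}
Given a Turing machine $M$, let $R(u,w)$ hold if $w=0$, or if $w=1$ and $M$ halts
within $|u|$ steps. Section~\ref{sc:enc} constructs $\Gamma_R$ effectively from
$M$. If $M$ does not halt, then $R$ is unambiguous and $S_R$ is trivial. So
$\Gamma_R$ is independent and $\CQ(\Gamma_R)\in\mathrm P$. If $M$ halts, then for
long $u$ the query $Q_u$ implies $e_1=\bar0\vee e_1=\bar1$ but neither disjunct, by
Proposition~\ref{lower}. So $\Gamma_R$ is not independent, and $\CQ(\Gamma_R)$ is
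NP-hard by Proposition~\ref{necessary}.
\end{proof}

We do not know whether Corollary~\ref{nodich} follows from
$\mathrm P\ne\mathrm{NP}$ for the alphabet of \emph{nil} and \emph{cons}, or whether
Theorem~\ref{facts} holds over that alphabet. Our proofs also do not cover
alphabets whose symbols all have arity at most one.

\end{document}
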